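\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\e}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Counting Collisions: An elementary proof of the duality between computation and multiple access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a pair of codes lets a receiver compute a function $f$ of the codewords over a memoryless multiple access channel, at a sum rate above the sum capacity. Zhu, Lim, and Gastpar proved that the same codes cannot convey both messages over a channel that sees its inputs only through a function $g$, provided that $g$ of the codewords has asymptotically no more entropy than $f$ of the codewords. We give an elementary proof of this theorem, for discrete channels and for power-constrained Gaussian channels. It consists of a count of the codeword pairs that collide under $g$ and one application of Jensen's inequality. It does not invoke Fano's inequality, data processing, or the chain rule. We also include a short derivation, by standard entropy inequalities, of the companion theorem for distributed source coding.
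\end{abstract}

\begin{IEEEkeywords}
Function computation, code duality, multiple access channel, compute--forward, converse proofs.
\end{IEEEkeywords}

\section{Introduction}

Consider two senders that are heard by two receivers. Decoder~1 listens through a multiple access channel (MAC) $W_1$ and asks for a function $f$ of the two codewords. Decoder~2 listens through a MAC $W_2$ and asks for the codewords themselves. Each sender has a single codebook, which has to meet both demands.

The first demand can be much cheaper than the second. K\"orner and Marton \cite{KM} discovered this for distributed source coding, and compute--forward \cite{NG} exploits it with lattice codes on Gaussian channels. The saving arises when many codeword pairs have the same function value. For sums of random linear codes, these collisions were quantified by Zhu and Gastpar \cite{ZG}. Linear codes that serve for computation and communication at once were studied by Sen and Kim \cite{SK}.

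Zhu, Lim, and Gastpar \cite{ZLG}, following their Gaussian result \cite{ITA}, showed that the two demands can be incompatible. Suppose that $W_2$ sees its inputs only through a function $g$, and that $g$ of the codewords has asymptotically no more entropy than $f$ of the codewords. Then codes that compute $f$ above the sum capacity of $W_1$ must fail at Decoder~2. Their proof is a ten-line chain of entropy relations. It uses Fano's inequality at each decoder, the sufficiency of $g$ for the output of $W_2$, the bound of mutual information by entropy, data processing for $W_1$, and the single-letter bound for memoryless channels. We know of no other proof.

In this paper, we replace these tools by two direct observations.
\begin{itemize}
\item If Decoder~2 is reliable, then almost every codeword pair has a value of $g$ to itself. These pairs alone give $g$ nearly full entropy.
\item If Decoder~1 is reliable, then Jensen's inequality, applied to one explicit random variable of mean at most $2$, bounds the entropy rate of $f$ by the sum capacity of $W_1$.
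\end{itemize}
The resulting proof uses nothing from information theory beyond the definitions of entropy and mutual information. No information measure involving the output of $W_2$ appears in it.

The theorem and the plan of passing through the two entropies are due to \cite{ZLG}. Collisions are also the informal explanation offered there, although the formal proof does not count them. The bound in the second observation is the classical source--channel converse, which we prove in full. Its derivation combines familiar devices: a test distribution built from the decoder, as in the coding argument for Fano's inequality and in variational bounds on mutual information \cite{BA}, and an auxiliary output distribution, as in \cite{PPV,GMS}. Our contribution is the simpler proof assembled from these pieces.

Section~\ref{sec:mac} states and proves the duality for the MAC. Section~\ref{sec:dsc} treats distributed source coding, Section~\ref{sec:gauss} treats Gaussian channels, and Section~\ref{sec:disc} concludes. Logarithms are to base $2$, boldface denotes blocks of length $n$, and functions of symbols act on blocks element-wise.

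\section{Multiple Access and Computation Duality}\label{sec:mac}

We use the model of \cite{ZLG}. The channels $W_1(y_1|x_1,x_2)$ and $W_2(y_2|x_1,x_2)$ are memoryless and have common input alphabets. All alphabets are finite until Section~\ref{sec:gauss}. The sum capacity of $W_1$ is
\begin{align*}
C=\max_{p(x_1)p(x_2)}I(X_1,X_2;Y_1).
\end{align*}
Sender $k$ has a codebook of $2^{nR_k}$ distinct words of length $n$ and transmits a uniformly chosen word $\bX_k$, independently of the other sender. Put $R=R_1+R_2$. The pair $\bX=(\bX_1,\bX_2)$ is then uniform on a set of $N=2^{nR}$ elements. For functions $f$ and $g$ of two input symbols, write
\begin{align*}
\bF=f(\bX_1,\bX_2),\qquad \bG=g(\bX_1,\bX_2).
\end{align*}
Decoder~1 estimates $\bF$ from the output $\bY_1$ of $W_1$, with average error probability $\e_1$. Decoder~2 estimates $\bX$ from the output $\bY_2$ of $W_2$, with average error probability $\e_2$. The dependence on $n$ is suppressed.

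\begin{definition}[Codes]
A sequence of codebook pairs is a sequence of \emph{good computation codes} for $f$ over $W_1$ if $R>C$ and some decoders achieve $\e_1\to0$. It is a sequence of \emph{multiple access codes} for $W_2$ if some decoders achieve $\e_2\to0$.
\end{definition}

\begin{definition}[$g$-MAC]
The channel $W_2$ is a \emph{$g$-MAC} if the distribution $W_2(\cdot|x_1,x_2)$ depends on $(x_1,x_2)$ only through $g(x_1,x_2)$.
\end{definition}

\subsection{Main results}

The following are Theorems 1 and 2 of \cite{ZLG}, with an explicit bound on the error added to the first.

\begin{theorem}[MAC Duality 1]\label{thm:1}
Let $W_2$ be a $g$-MAC. Suppose that a sequence of good computation codes for $f$ over $W_1$ satisfies
\begin{align}\label{eq:cond}
H(\bG)\le H(\bF)+o(n).
\end{align}
Then it is not a sequence of multiple access codes for $W_2$. In fact, every choice of Decoder~2 has
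\begin{align}\label{eq:floor}
\liminf_{n\to\infty}\e_2\ge\frac12\Big(1-\frac CR\Big)>0.
\end{align}
\end{theorem}

\begin{remark}
In \cite{ZLG} the condition reads ``$H(\bG)\le H(\bF)$ as $n\to\infty$,'' which implies \eqref{eq:cond}. If \eqref{eq:cond} holds only along a subsequence, the proof gives \eqref{eq:floor} along that subsequence, and this still rules out $\e_2\to0$.
\end{remark}

\begin{theorem}[MAC Duality 2]\label{thm:2}
Let $W_2$ be a $g$-MAC. A sequence of multiple access codes for $W_2$ that satisfies \eqref{eq:cond} is not a sequence of good computation codes for $f$ over $W_1$.
\end{theorem}

\subsection{Examples}

\begin{example}
If $g$ is a function of $f$, then \eqref{eq:cond} holds for all codes. This covers $g=f$, and also $f=x_1+x_2$ and $g=x_1x_2$ for inputs in $\{0,1\}$.
\end{example}

\begin{example}\label{ex:tight}
The error $\e_2$ need not tend to one. Let $x_1=(a,s)$ and $x_2=b$, where $a,s,b$ are bits. Let $Y_1=f=a\oplus b$, so that $C=1$. Let $Y_2=g$, where $g=(a,b)$ if $s=1$ and $g=*$ if $s=0$. Sender~2 uses all words $b^n$. Sender~1 uses all words $a^n$, with $s^n$ all ones for a fraction $\alpha$ of them and all zeros for the rest. Then $R=2$, $\e_1=0$, $H(\bF)=n$, and
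\begin{align*}
H(\bG)=2n\alpha+(1-\alpha)\log\frac1{1-\alpha}\le2n\alpha+1.
\end{align*}
Take $\alpha$ to be the largest multiple of $2^{-n}$ not exceeding $(n-1)/(2n)$. Then $H(\bG)\le H(\bF)$, while Decoder~2 achieves $\e_2\le1-\alpha\to1/2=1-C/R$.
\end{example}

\subsection{Proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
\emph{Step 1: Counting.} Group the $N$ codeword pairs into classes by their value of $g$. All pairs in a class give $\bY_2$ the same distribution. So, given that $\bX$ lies in a particular class of size $k$, Decoder~2 is correct with probability at most $1/k$. The classes of size at least two therefore hold at most a fraction $2\e_2$ of the pairs. Every other pair forms a class by itself and contributes $\frac1N\log N$ to $H(\bG)$. Hence
\begin{align}\label{eq:count}
H(\bG)\ge(1-2\e_2)\log N.
\end{align}

\emph{Step 2: Averaging.} Let $p$ be the pmf of $\bF$. Let $q(\by)=\prod_i q_i(y_i)$, where $q_i$ is the pmf of the $i$th output $Y_{1i}$. Put $w(\bu,\by)=1$ if Decoder~1 maps $\by$ to $\bu$, and $w(\bu,\by)=1/N$ otherwise. Define
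\begin{align*}
L=\frac{w(\bF,\bY_1)}{p(\bF)}\cdot\frac{q(\bY_1)}{W_1^n(\bY_1|\bX)}.
\end{align*}
In the mean of $L$ both denominators cancel: $W_1^n$ when we sum over outputs $\by$, and $p(\bu)$ when we sum over the pairs with function value $\bu$. Since $\bF$ takes at most $N$ values $\bu$,
\begin{align*}
\E L\le\sum_{\by}q(\by)\sum_{\bu}w(\bu,\by)\le1+N\cdot\frac1N=2.
\end{align*}
Jensen's inequality gives $\E\log L\le\log\E L\le1$. Written out, this is
\begin{align}\label{eq:jensen}
H(\bF)-\e_1\log N-\E\log\frac{W_1^n(\bY_1|\bX)}{q(\bY_1)}\le1.
\end{align}
As $W_1^n$ and $q$ are products, the last expectation equals $\sum_i I(X_{1i},X_{2i};Y_{1i})$ by definition. This is at most $nC$ because the senders are independent.

Now \eqref{eq:count}, \eqref{eq:cond}, and \eqref{eq:jensen}, with $\log N=nR$ and $\e_1\to0$, give
\begin{align*}
(1-2\e_2)\,nR\le H(\bG)\le H(\bF)+o(n)\le nC+o(n).
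\end{align*}
Dividing by $nR$ proves \eqref{eq:floor}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
This is the contrapositive of the first assertion of Theorem~\ref{thm:1}.
\end{IEEEproof}

\begin{remark}
Inequalities \eqref{eq:count} and \eqref{eq:jensen} use neither \eqref{eq:cond} nor $R>C$. Whenever $W_2$ is a $g$-MAC, every code at every blocklength thus satisfies
\begin{align*}
(1-\e_1-2\e_2)\,nR\le nC+H(\bG)-H(\bF)+1.
\end{align*}
Under \eqref{eq:cond}, reliability at both decoders forces $R\le C$. This is the sum-rate bound in \cite[Remark~1]{ZLG}.
\end{remark}

\begin{remark}
The factor $1/2$ in \eqref{eq:floor} can be removed by a threshold argument of the kind used in \cite[Ch.~1]{Han}. Let $\beta$ be the fraction of pairs that lie in classes of size at most $n$. The reasoning of Step~1 gives $1-\e_2\le\beta+1/n$ and $H(\bG)\ge\beta\log(N/n)$. Since $H(\bG)\le nC+o(n)$, we obtain $\liminf\e_2\ge1-C/R$. Example~\ref{ex:tight} attains this bound. (The same bound results from keeping the Fano terms explicit in \cite{ZLG}.)
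\end{remark}

\section{Distributed Source Coding and Computation Duality}\label{sec:dsc}

For completeness, we also derive Theorems 3 and 4 of \cite{ZLG}. The sources need not be uniform, so the count above does not apply. The proof below uses the same tools as the original and only shortens the calculation.

Let $(\bX_1,\bX_2,\bY_1,\bY_2)$ consist of $n$ independent copies of a finite-valued tuple $(X_1,X_2,Y_1,Y_2)$. Define $\bX$, $\bF$, $\bG$, and $R$ as before. Encoder $k$ maps $\bX_k$ to an index $M_k$ with at most $2^{nR_k}$ values, and we write $M=(M_1,M_2)$. Decoder~1 estimates $\bF$ from $(M,\bY_1)$, and Decoder~2 estimates $\bX$ from $(M,\bY_2)$. Their error probabilities are again $\e_1$ and $\e_2$.

\begin{definition}
A sequence of encoder pairs is \emph{good for computation} if $R<H(X_1,X_2|Y_1)$ and some decoders achieve $\e_1\to0$. It is a sequence of \emph{distributed source codes} if some decoders achieve $\e_2\to0$.
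\end{definition}

\subsection{Main result}

\begin{theorem}[Source coding duality]\label{thm:3}
Let $(X_1,X_2)-g(X_1,X_2)-Y_2$ be a Markov chain. A sequence of encoder pairs that satisfies
\begin{align}\label{eq:cond2}
H(\bG|M,\bY_1)\le H(\bF|M,\bY_1)+o(n)
\end{align}
cannot be both good for computation and a sequence of distributed source codes.
\end{theorem}

\subsection{Proof}

We use Fano's inequality \cite[Ch.~2]{CT}: if $U$ takes values in a finite set $\mathcal U$ and is estimated from $V$ with error probability $\e$, then $H(U|V)\le1+\e\log|\mathcal U|$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:3}]
Suppose that $\e_1,\e_2\to0$. Reveal $M$, then $\bG$, then $\bX$. The chain rule gives
\begin{align*}
nH(X_1,X_2|Y_1)=H(\bX|\bY_1)\le H(M)+H(\bG|M,\bY_1)+H(\bX|M,\bG).
\end{align*}
The first term on the right is at most $nR$. The second is $o(n)$ by \eqref{eq:cond2} and Fano's inequality at Decoder~1. By the Markov chain, the third equals $H(\bX|M,\bG,\bY_2)$, which is $o(n)$ by Fano's inequality at Decoder~2. Thus $R\ge H(X_1,X_2|Y_1)$, and the sequence is not good for computation.
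\end{IEEEproof}

\section{Duality over the Gaussian MAC}\label{sec:gauss}

The proof of Theorem~\ref{thm:1} does not need finite alphabets. A code uses finitely many inputs, so the relevant output distributions have densities with respect to a common measure, and the sum over $\by$ becomes an integral. With unconstrained inputs and $C$ defined as a supremum, nothing else changes. Under a power constraint, only the choice of $q$ changes.

Let $W_1$ be the channel $Y_1=h_1x_1+h_2x_2+Z$ with $Z\sim\mathcal N(0,\sigma^2)$, and let every codeword of sender $k$ satisfy $\|\bx_k\|^2\le nP_k$. With $S=h_1^2P_1+h_2^2P_2$, the sum capacity is $C=\frac12\log(1+S/\sigma^2)$.

\begin{corollary}[Gaussian MAC duality]
Theorems~\ref{thm:1} and~\ref{thm:2} hold for this $W_1$ and any $g$-MAC $W_2$. In particular, good computation codes for $a_1x_1+a_2x_2$ over $W_1$ are not multiple access codes for $Y_2=a_1x_1+a_2x_2+Z'$, whatever the variance of the independent Gaussian noise $Z'$.
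\end{corollary}

\begin{IEEEproof}
Step~1 is unchanged. The derivation of \eqref{eq:jensen} is valid for any positive density $q$. Choose the Gaussian density with mean $\E\bY_1$ and covariance $(\sigma^2+S)I$. Independence of the senders and the power constraints give $\E\|\bY_1-\E\bY_1\|^2\le n(\sigma^2+S)$, so
\begin{align*}
\E\log\frac{W_1^n(\bY_1|\bX)}{q(\bY_1)}
=nC+\frac{\log e}{2}\left(\frac{\E\|\bY_1-\E\bY_1\|^2}{\sigma^2+S}-n\right)\le nC.
\end{align*}
The proof ends as before. For the last assertion, take $f=g=a_1x_1+a_2x_2$.
\end{IEEEproof}

The case $h_1=h_2=a_1=a_2=1$ and $P_1=P_2$ gives Corollaries 1 and 2 of \cite{ZLG}.

\section{Discussions}\label{sec:disc}

The count locates the failure of Decoder~2 in the codebooks themselves. If $\gamma$ is the fraction of codeword pairs that share their value of $g$ with another pair, Step~1 shows that $H(\bG)\ge(1-\gamma)\log N$. Good computation codes that satisfy \eqref{eq:cond} therefore have $\gamma\ge1-C/R-o(1)$. No channel that sees only $g$ can separate two colliding pairs, even if it is noiseless or has memory. This is why the quality of $W_2$ plays no part in the duality.

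\end{document}
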